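\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\RJ}{R_{\mathrm J}}
\newcommand{\RS}{R_{\mathrm S}}
\newcommand{\RT}{R_{\mathrm T}}
\newcommand{\RG}{R_{\mathrm G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Wireless Networks for the Masses: When Separation has a Bounded Loss for Every Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work compares digital and joint source-channel coding in a planar AWGN network of $n$ nodes, one per unit cell, with fixed power, fixed minimum spacing and path-loss exponent $\alpha$. The nodes observe arbitrarily correlated memoryless sources, may interact, and must meet arbitrary integrable per-letter distortion constraints. The optimal codes are unknown. We show how to emulate every joint code on a wired grid, and thereby bound the multiplicative rate loss of separation with nearest-neighbor time-sharing for all tasks at once.

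For fixed gains with arbitrary phases, the loss is bounded independently of $n$ when $\alpha>4$. For $2<\alpha\le4$ the worst-case loss is unbounded, even with an optimal cooperative channel code. For i.i.d.\ phase fading, revealed to all nodes after each channel use, the loss of time-sharing is bounded when $\alpha>3$ and unbounded when $2<\alpha\le3$. For line-of-sight propagation at a fixed wavelength, it is at most polylogarithmic in $n$ for every $\alpha\ge2$.
\end{abstract}

\section{Introduction}

\subsection{Background}
A digital network first turns its channel into reliable bit pipes, and then runs an application over the pipes. For a single link this separation loses nothing. In a wireless network it discards real advantages. Correlated sources allow correlated transmissions \cite{CES}, and the channel adds signals, so it can perform part of an estimation or a computation \cite{Gastpar}, \cite{NG}. These advantages can grow without bound with the number of nodes.

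Mendlovic and Feder \cite{MF} found a setting in which they do not. For a successively refinable source sent over a degraded broadcast channel, with demands in a fixed range of rates, separation with time-sharing retains a constant fraction of the optimal rate however many receivers there are. They suggested seeking similar bounds for correlated sources over a multiple access channel, for the CEO problem and for the interference channel. A large wireless network contains all of these problems, together with relaying and interaction. We ask when the loss remains bounded in such a network, whatever it is used for.

\subsection{Contribution}
We consider $n$ nodes, one in each unit cell of a square, with fixed power and minimum spacing. Received power decays with distance $d$ as $d^{-\alpha}$. A task consists of memoryless sources with any joint law and finitely many per-letter distortion constraints. Let $\mathcal L(n)$ be the worst ratio, over all tasks, between the optimal rate and the rate of separation with time-shared point-to-point links. We prove the following.

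\begin{itemize}
\item \emph{Arbitrary fixed gains.} If $\alpha>4$ then $\mathcal L(n)=O(1)$. If $2<\alpha\le4$ then $\mathcal L(n)$ is unbounded, and equals $n^{1-\alpha/4}$ up to logarithmic factors. The loss stays unbounded in this range when time-sharing is replaced by the best cooperative channel code.
\item \emph{I.i.d.\ phase fading, revealed to all nodes after each use.} If $\alpha>3$ then $\mathcal L(n)=O(1)$. If $2<\alpha\le3$ then $\mathcal L(n)$ is unbounded.
\item \emph{Line of sight at a fixed wavelength.} For every $\alpha\ge2$, including free space, $\mathcal L(n)$ is at most polylogarithmic.
\end{itemize}

No rate-distortion region is known in this generality. A cut-set bound does not suffice either, since it does not say how many bits a digital protocol needs for the same task. We therefore emulate the channel itself. The first step shows that it is enough to compute an \emph{unbiased} estimate of the noiseless channel output whose error covariance lies below that of the noise. The second step constructs such estimates, by replacing the channel matrix with a random matrix that has the same mean and low rank at every spatial scale.

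\subsection*{Existing Work}
Emulating a channel over many parallel copies of a code is the method of Koetter, Effros and M\'edard \cite{KEM}, who also gave bit-pipe bounding models for multi-terminal channels. Jalali and Effros \cite{JE} and Tian \textit{et al.} \cite{Tian} proved separation theorems for correlated sources over orthogonal point-to-point links. For general channels, \cite{Tian} treats mutually independent sources. Here the links interfere and the sources may be dependent.

The scaling-law literature mostly concerns the delivery of independent messages. Xie and Kumar proved that transport capacity is at most linear in $n$ for $\alpha>6$ \cite{XK04}, and later for $\alpha>5$ with arbitrary phases and $\alpha>4$ with random phases \cite{XK06}. \"Ozg\"ur, L\'ev\^eque and Tse \cite{OLT} found the threshold $\alpha=3$ for the throughput exponent of random pairs under phase fading. Niesen, Gupta and Shah \cite{NGS} approximated balanced unicast and multicast regions by those of a tree. Franceschetti, Migliore and Minero \cite{FMM} limited throughput by counting the spatial modes of a wave field. Our upper bounds apply to the delivery of messages, and equally to lossy compression, estimation and interactive computation.

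Several tools are borrowed. Gaussian approximation of quantization error appears in \cite{ZF}, \cite{KR}, unbiased quantization after a random Hadamard transform in \cite{Suresh}, and unbiased sampling of matrices in \cite{AM}. The quadtree computation follows the fast multipole method \cite{GR}, \cite{Rokhlin}, and successive truncation of singular values follows \cite{Grasedyck}. The converse for fixed gains is an information-cost argument in the manner of \cite{BJKS}.

\subsection*{Paper outline}
Section \ref{sec:emulation} defines the problem and reduces emulation to a question about matrices. Section \ref{sec:bounds} answers that question in the three propagation models. Section \ref{sec:discussion} shows that the two thresholds are sharp, and Section \ref{sec:future} lists what remains open.

\section{Emulation by a Wired Grid}
\label{sec:emulation}

\subsection{Networks, Tasks and Coding Classes}
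Let $n=4^m$ with $m\ge1$. A square of side $2^m$ is divided into unit cells, each containing one node. Node $u$ is at $z_u$, and $d_{uv}=|z_u-z_v|\ge d_0>0$ for $u\ne v$. Nodes are \emph{neighbors} if their cells share a side. We identify a dyadic square with its set of nodes. The channel is
\[ Y(t)=H(t)X(t)+Z(t), \]
where the $Z(t)$ are i.i.d.\ $\CN(0,I)$ and $H(t)$ has zero diagonal. Each node has expected time-averaged power at most $P$. We use three models.
\begin{itemize}
\item \emph{Fixed gains:} $H$ is constant and known, and $|h_{vu}|\le d_{uv}^{-\alpha/2}$ with equality for neighbors.
\item \emph{Phase fading:} $h_{vu}(t)=d_{uv}^{-\alpha/2}e^{\ii\theta_{vu}(t)}$, where all phases are independent and uniform. Every node learns $H(t)$ just after use $t$.
\item \emph{Line of sight:} $h_{vu}=d_{uv}^{-\alpha/2}e^{\ii\kappa d_{uv}}$ for a fixed $\kappa>0$.
\end{itemize}
Constants, written $c$ or hidden in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\alpha,P,d_0,\kappa$. Information is measured in nats.

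In a \emph{task}, node $u$ observes the component $S_u$ of a memoryless source $S$, and produces reconstructions $\hat S_u$. There are finitely many constraints $\E f_a(S,\hat S)\le D_a$, averaged over the block. Each $f_a\ge0$ may depend on all sources and reconstructions, and $\E f_a(S,\hat s)<\infty$ for every fixed $\hat s$. Each code takes its reconstructions from a finite set of its choice, which is no restriction for squared error. A code handling $k$ source symbols in $N$ channel uses has rate $k/N$. As usual, achievability allows an arbitrarily small slack in rate and distortions. All codes may use a shared random seed. A digital protocol can dispense with it by time-sharing among finitely many seed values.

We compare the three classes of \cite{MF}, through their supremal rates.

\emph{Joint coding}, with rate $\RJ$, lets each channel input be any function of the node's source block and past observations.

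\emph{Separation}, with rate $\RS$, first creates pipes, each from one node to a set of nodes. Their rates may be any point of the network's capacity region for independent messages. It then runs any interactive protocol with a fixed schedule that sends at most $N\rho$ nats over a pipe of rate $\rho$.

\emph{Time-sharing}, with rate $\RT$, obtains its pipes by alternating among finitely many modes, with power control. In a mode, each node sends a Gaussian codeword to at most one receiver, which treats the other signals as noise. Since $\ln(1+x)\le x$, the pipe rates satisfy
\begin{equation}
\label{eq:ts}
\sum_v \rho_{uv}\,d_{uv}^{\alpha}\le P\quad\text{for every }u.
\end{equation}

Let $\RG$ be the rate on the \emph{wired grid}, which has a pipe of unit rate from every node to each neighbor. Take four modes, one per compass direction, in which every node addresses its neighbor in that direction. The interference power is $O(1)$ if $\alpha>2$ and $O(\log n)$ if $\alpha=2$. Hence
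\begin{equation}
\label{eq:chain}
\rho_0\RG\le\RT\le\RS\le\RJ,
\end{equation}
where $\rho_0=\Omega(1)$ if $\alpha>2$ and $\rho_0=\Omega(1/\log n)$ if $\alpha=2$.

We use three routine facts. First, failures of vanishing probability do not affect the distortions in the limit, because these are dominated by a fixed integrable function of $S$.

Second, interaction costs no rate in the last inequality of (\ref{eq:chain}). One staggers many batches of protocol instances, so that each block of the channel code carries every step of the protocol for some batch. Uniform shifts taken from the seed make the messages independent and uniform.

Third, variable-length messages are allowed. The \emph{load} of a grid protocol with boundedly many prefix-coded transmissions is the largest expected number of nats crossing a directed edge. By concatenating the transmissions of many independent instances, a protocol of load $\Lambda$ can be run in time $\Lambda+o(1)$ per instance.

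\subsection{From Unbiased Estimates to Codes}
Put $Q=2P$. Call a positive semidefinite matrix $K$ \emph{feasible} if its diagonal entries are at most $Q$.

An \emph{estimator} for $K$ is a variable-length grid protocol in which all nodes know $H$, node $u$ is given $x_u\in\mathbb C$, and node $v$ outputs coordinate $v$ of $\hat Hx+w$. The random pair $(\hat H,w)$ must be bounded, and its law given $H$ must not depend on $x$. Conditionally on $H$, we require
\begin{gather}
\E\hat H=H,\qquad \E[w\mid\hat H]=0,\qquad \E ww^{\mathsf T}=0,\notag\\
\Gamma(K):=\E\big[(\hat H-H)K(\hat H-H)^*+ww^*\big]\preceq I/2.\label{eq:gamma}
\end{gather}
Its load is the largest load over random inputs with $\E|x_u|^2\le Q$ that are independent of $H$ and of the estimator's randomness. Under fading, the load is averaged over $H$.

The error of an estimator may be far from Gaussian, and may depend on the input. The next theorem removes both defects by mixing many copies of a code.

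\begin{theorem}
\label{theorem:emulation}
If every feasible $K$ has an estimator of load at most $\Lambda$, then $\RJ\le\Lambda\RG$ for every task.
\end{theorem}

\begin{proof}
Fix a joint code with $k$ source symbols and $N$ channel uses. Replace every input of modulus above $b$ by zero. This changes the run only on the event $\max_{u,t}|X_u(t)|>b$, which has probability $o(b^{-2})$. So the distortions and powers change by $o(1)$ as $b\to\infty$. We may therefore assume that the inputs are bounded and that
\[ K=\frac1N\sum_{t=1}^N\E X(t)X(t)^* \]
has diagonal entries strictly below $Q$. Fix an estimator for $K$.

Let $M$ be a power of two. Run $J$ batches of $M^2$ copies of the code, with independent sources and seeds. Batch $i$ makes its $t$-th channel use in \emph{frame} $i+t-1$. Pad the input vectors of each frame with zero vectors, so that there are exactly $NM^2$. Let $K_f\preceq K$ be the part of the above sum, with its factor $1/N$, that comes from the times $t$ present in frame $f$.

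In frame $f$, split the vectors uniformly at random into groups of size $M$. For a group $x_1,\ldots,x_M$, draw from the seed a fresh channel matrix $H$ and independent uniform $\omega_l\in\{\pm1,\pm\ii\}$. Let $F$ be a real orthogonal matrix with entries $\pm M^{-1/2}$. Each node computes its own coordinate of
\[ \tilde x_\tau=\sum_l F_{\tau l}\,\omega_l x_l,\qquad \tau=1,\ldots,M. \]
Independent runs of the estimator, all with this $H$, give $H\tilde x_\tau+e_\tau$. The nodes invert the transform and add independent vectors $\zeta_l\sim\CN(0,I-\Gamma(K_f))$ taken from the seed. They obtain $Hx_l+\hat Z_l$, where
\begin{equation}
\label{eq:noise}
\hat Z_l=\bar\omega_l\sum_\tau F_{\tau l}\,e_\tau+\zeta_l.
\end{equation}
Copy $l$ receives this as its channel output, and $H$ as its channel state.

Let $M\to\infty$ with everything else fixed. We claim that the joint law of the histories of any two copies converges in total variation to that of two independent runs on the true channel. By symmetry within batches, such convergence is uniform over pairs. The claim holds exactly before the first frame. Suppose it holds before frame $f$.

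The inputs are bounded, so by Chebyshev's inequality the average of $xx^*$ over the frame tends to $K_f$ in probability. The other members of the group of a given copy are a uniform sample from the frame. Hence, in that group,
\begin{align*}
\frac1M\sum_\tau\tilde x_\tau\tilde x_\tau^*&=\frac1M\sum_l x_lx_l^*\to K_f,\\
\frac1M\sum_\tau\tilde x_\tau\tilde x_\tau^{\mathsf T}&=\frac1M\sum_l\omega_l^2x_lx_l^{\mathsf T}\to0
\end{align*}
in probability. The random phases also keep $\E\|\tilde x_\tau\|^4$ bounded in $M$.

Condition on the past, the groups, the phases and the matrices $H$. The first term of (\ref{eq:noise}) is then a sum of independent centered vectors. In probability, its covariance differs from $\Gamma(K_f)$ by $o(1)$, its pseudo-covariance tends to zero, and the sum of the fourth moments of its terms tends to zero. By Lyapunov's theorem, its characteristic function approaches that of $\CN(0,\Gamma(K_f))$ at every point.

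By (\ref{eq:gamma}), the characteristic function of $\zeta_l$ is dominated by a fixed integrable function. Fourier inversion and Scheff\'e's lemma now show that the conditional law of $\hat Z_l$ tends to $\CN(0,I)$ in total variation, in probability. Two given copies are in different groups with probability tending to one. In that case their matrices are independent, and their noises are conditionally independent. This proves the claim.

The distortions thus converge to those of the code. Also $\E|\tilde x_{\tau,u}|^2\to(K_f)_{uu}<Q$, and $\tilde x_\tau$ is independent of the fresh $H$. So for large $M$ the total load is at most $(J+N-1)NM^2\Lambda$, for $JM^2k$ source symbols. Taking $J$ large completes the proof.
\end{proof}

\subsection{A Rank Criterion}
We split $H$ by distance. Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$, with $|\chi^{(l)}|\le c^{l+1}(l!)^2$ for all $l$. The usual cutoff built from $e^{-1/x}$ has this property. The functions
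\[ \chi_0(d)=\chi(d),\qquad \chi_j(d)=\chi(2^{-j}d)-\chi(2^{1-j}d), \]
for $1\le j\le m$, take values in $[0,1]$ and sum to one at all distances in the network.

A \emph{block} of scale $j$ is a matrix
\[ G=\big(h_{vu}\chi_j(d_{uv})\big)_{v\in A,\,u\in B}, \]
where $A,B$ are dyadic squares of side $r=2^j$. The blocks sum to $H$. Each square serves as $A$, and as $B$, in at most $49$ nonzero blocks, and the two squares are within distance $O(r)$. The entries of $G$ have modulus at most $\epsilon:=c\,r^{-\alpha/2}$.

A \emph{strip of side $s$} is a submatrix $G_{A,C}$ with $C\subseteq B$, or $G_{C,B}$ with $C\subseteq A$, where $C$ is a dyadic square of side $s$. A strip may have rank $s^2$, whereas only $O(s)$ grid edges leave $C$. This is the obstacle to be removed.

Put $\sigma_j=1/(400(j+1)^2)$, and let $K$ be feasible and indexed by $B$. A \emph{$\beta$-sketch} of $G$ for $K$ is a random matrix $\hat G$, with entries of modulus at most $c\,r^c$, such that
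\begin{gather*}
\E[\hat G\mid G]=G,\\
\E\big[(\hat G-G)K(\hat G-G)^*\mid G\big]\preceq\sigma_jI,
\end{gather*}
and every strip of $\hat G$ of side $s$ has expected rank at most $\beta s$.

\begin{theorem}
\label{theorem:rank}
Suppose every block of scale $j$ has a $\beta_j$-sketch for every feasible $K$. Then, for every task,
\[ \RJ\le O\Big(\sum_{j=0}^m(j+1)^2\beta_j\Big)\,\RG. \]
\end{theorem}

\begin{proof}
We construct an estimator for a given $K$. Draw independent sketches of the nonzero blocks, for the corresponding submatrices of $K$, and let $\hat H$ be their sum. For each block, represent every dyadic subsquare of $A$ and of $B$ by an independent uniformly chosen node in it.

Each $u\in B$ forms the vector $\hat G_{A,u}x_u$. Going up the quadtree of $B$, the representative of $C$ adds the vectors received from its four children. The sum lies in the column space of $\hat G_{A,C}$, and is passed to the parent as its coordinates in an orthonormal basis of that space. In the same way the representative of $B$ passes its vector to that of $A$. Going down the quadtree of $A$, each representative passes to its child $C$ the restriction of its vector to $C$, in an orthonormal basis of the column space of $\hat G_{C,B}$.

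The real and imaginary parts of each coordinate are rounded with subtractive dither and step $\Delta=\sqrt{\sigma_j}/r$. The rounding errors are uniform and independent, are independent of $x$ and $\hat G$, and keep each vector in its subspace. There are fewer than $3r^2$ messages, each adding error covariance at most $\Delta^2I/6$ at the output. So the block contributes at most $2\sigma_j I$ to (\ref{eq:gamma}), on the coordinates in $A$. Since $98\sum_j\sigma_j<1/2$, we have an estimator.

Given $\hat G$, every coordinate has second moment polynomial in $r$. A universal prefix code for the integers therefore spends $O(j+1)$ nats on it in expectation. A message associated with a square of side $s$ has expected length $O((j+1)\beta_js)$.

Route each message along the sender's row and then along the receiver's column. A given edge is used with probability at most $1/s$, and only by squares within distance $O(s)$ of it. Each of the $j+1$ values of $s$ thus contributes load $O((j+1)\beta_j)$ at scale $j$. Sum over $j$ and apply Theorem \ref{theorem:emulation}.
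\end{proof}

\section{Multiplicative Rate Bounds}
\label{sec:bounds}

In each model, $\mathcal L(n)$ denotes the least number such that $\RJ\le\mathcal L(n)\RT$ for all placements, gains and tasks. By (\ref{eq:chain}) it also bounds the loss of separation. In this section $\tilde O(\cdot)$ hides a constant power of $j+2$.

\subsection{A Naive Bound}
A \emph{$p$-sampler} is a diagonal matrix $D$, possibly a scalar, whose diagonal entries are independent and equal $1/p$ with probability $p$ and $0$ otherwise. It satisfies
\[ \E D=I,\qquad \E(D-I)K(D-I)=(1/p-1)\diag K. \]

The simplest sketch treats each link separately, multiplying every entry of $G$ by its own sampler. The error covariance is at most $Q\epsilon^2r^2I/p$, so $p=\tilde O(r^{2-\alpha})$ suffices. A strip keeps $ps^2r^2$ entries on average, so $\beta_j=\tilde O(r^{5-\alpha})$. This gives a bounded loss for $\alpha>5$. To reach the true threshold, the sampling must follow the spectra of $G$ and $K$.

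\subsection{A Refined Bound for Arbitrary Gains}
We need one inequality. If $W$ has columns $W_u$ and $K\succeq0$, then
\begin{equation}
\label{eq:nuclear}
\ln\det(I+WKW^*)\le\sum_u\|W_u\|\sqrt{K_{uu}}.
\end{equation}
Indeed $\ln(1+x^2)\le x$ for $x\ge0$, so the left side is at most the nuclear norm of $WK^{1/2}$. This matrix is a sum of rank-one matrices whose norms are the terms on the right.

\begin{theorem}
\label{theorem:fixed}
For fixed gains, $\mathcal L(n)=O(1)$ if $\alpha>4$, and $\mathcal L(n)=O(n^{1-\alpha/4}\log^c n)$ if $2<\alpha\le4$.
\end{theorem}

\begin{proof}
Fix a block $G$ and a feasible $K$. Set
\[ \nu=\frac{\sigma_j}{j+2},\qquad \Phi=\max\Big\{\epsilon r^2\sqrt{Q/\nu},\ \frac1r\Big\}. \]
We construct an $O((j+1)\Phi)$-sketch. Since $\Phi=\tilde O(r^{2-\alpha/2}+r^{-1})$, the result then follows from Theorem \ref{theorem:rank} and (\ref{eq:chain}).

If $\Phi\ge r$, take $\hat G=G$. Otherwise choose the integer $\ell\le2j$ with $\Phi/(2r)<2^{-\ell}\le\Phi/r$. The sketch will be $\hat G=LGU$, where $L$ and $U$ are independent and have mean $I$. The factor $U$ makes the strips $\hat G_{A,C}$ of low rank, and $L$ does the same for the strips $\hat G_{C,B}$. Neither factor can undo the work of the other.

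\emph{The transmitting side.} Take an orthonormal basis of right singular vectors of $G$. Assign a vector with singular value $\lambda$ to the largest $i\in\{0,\ldots,\ell\}$ with $2^iQ\lambda^2\le\nu$, or to $i=0$ if there is none. Let $\Pi_i$ be the projection onto the vectors assigned to $i$, and $q_i$ its rank. For $i<\ell$ these vectors have $2^{i+1}Q\lambda^2>\nu$. As $\sum\lambda^2\le\epsilon^2r^4$, it follows that $2^{-i}q_i\le2\Phi^2$. Put
\[ U=\sum_{i=0}^{\ell}\Pi_iD_i, \]
where the $D_i$ are independent $2^{-i}$-samplers.

Restrict $\Pi_iD_i$ to the columns in a square of side $s$. For $i<\ell$, its expected rank is at most
\[ \min\{q_i,2^{-i}s^2\}\le s\sqrt{2^{-i}q_i}\le\sqrt2\,\Phi s. \]
For $i=\ell$ it is at most $2^{-\ell}s^2\le\Phi s$. This bounds the ranks of the strips $\hat G_{A,C}$.

Let $x$ be an independent vector with $\E xx^*=K$. The error $G(U-I)x$ has covariance
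\[ \Xi\preceq\sum_{i=1}^{\ell}2^iQ\,G\Pi_iG^*. \]
The terms have orthogonal ranges, so $\Xi\preceq\nu I$. Also $\Xi\preceq2^\ell QGG^*$, which gives $\Xi_{vv}\le2\nu\Phi/r$.

The vector $y=GUx$ has second moment $\Sigma=GKG^*+\Xi$. Let $\Sigma_C$ be its principal submatrix on a square $C\subseteq A$ of side $s$. By concavity of $\ln\det$ and by (\ref{eq:nuclear}),
\begin{align*}
\ln\det(I+\Sigma_C/\nu)&\le\sqrt{Q/\nu}\sum_{u\in B}\|G_{C,u}\|+\tr\Xi_C/\nu\\
&\le\Phi s+2\Phi s^2/r\le3\Phi s.
\end{align*}
Since $\min\{1,t\}\le\log_2(1+t)$, the eigenvalues $\lambda_l$ of any matrix $\Theta$ with $0\preceq\Theta\preceq\Sigma_C$ satisfy
\begin{equation}
\label{eq:eig}
\sum_l\min\{1,\lambda_l/\nu\}\le5\Phi s.
\end{equation}

\emph{The receiving side.} We define linear functions $y_C$ of $y$ down the quadtree of $A$, starting with $y_A=y$. Write $y_C=y_C^++y_C^-$, where $y_C^+$ is the projection of $y_C$ onto the eigenvectors of $\E y_Cy_C^*$ with eigenvalue above $\nu$. The vector of each child of $C$ is the restriction of $y_C^+$ to that child. Then
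\begin{equation}
\label{eq:telescope}
y_v=y_{\{v\}}^++\sum_{C\ni v}(y_C^-)_v.
\end{equation}
A spectral projection decreases the second moment in the semidefinite order. So, by induction, $y_C$ and $y_C^\pm$ have second moments at most $\Sigma_C$. That of $y_C^-$ is also at most $\nu I$.

Define $Ly$ by multiplying each term $(y_C^-)_v$ in (\ref{eq:telescope}) by an independent sampler with probability
\[ p_{C,v}=\max\big\{\E|(y_C^-)_v|^2/\nu,\ r^{-2}\big\}\le1. \]
The error $(L-I)y$ has diagonal covariance at most $(j+1)\nu I$, and is uncorrelated with $G(U-I)x$. The total error covariance is therefore at most $(j+2)\nu I=\sigma_jI$.

On a square $C$ of side $s$, the vector $Ly$ is a linear function of $y_C^+$ and of the retained terms $(y_{C'}^-)_v$ with $v\in C$ and $C'\supseteq C$. By (\ref{eq:eig}), $y_C^+$ lies in a subspace of dimension at most $5\Phi s$. For each $C'$, the second moment $\Theta$ of $y_{C'}^-$ restricted to $C$ is at most both $\nu I$ and $\Sigma_C$. By (\ref{eq:eig}) again, the expected number of its retained terms is at most
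\[ \tr\Theta/\nu+s^2/r^2\le6\Phi s. \]
There are at most $j+1$ squares $C'$, which bounds the rank of $\hat G_{C,B}$. Finally, all sampling probabilities are at least $r^{-2}$, so the entries of $\hat G$ are polynomially bounded.
\end{proof}

\subsection{A Bound for Phase Fading}
Under fading the transmitters cannot aim at particular receivers, but their inputs may still be strongly correlated. We handle this by sampling in time as well as in space, in a proportion set by the eigenvalues of $K$.

\begin{theorem}
\label{theorem:fading}
For phase fading revealed after each use, $\mathcal L(n)=O(1)$ if $\alpha>3$, and $\mathcal L(n)=O(n^{(3-\alpha)/2}\log^c n)$ if $2<\alpha\le3$.
\end{theorem}

\begin{proof}
We construct sketches with $\beta_j=\tilde O(r^{3-\alpha}+r^{-1})$. Let $\Pi_0$ be the spectral projection of $K$ for $[0,Q]$, and $\Pi_i$ the one for $(2^{i-1}Q,2^iQ]$, where $1\le i\le2j$. Since $\tr K\le Qr^2$, these projections sum to $I$ and have ranks $q_i\le2^{1-i}r^2$.

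The entries of $G$ are independent, centered and bounded by $\epsilon$. Hence $\|G\|\le c\epsilon(r+t)$ with probability at least $1-4e^{-t^2}$ \cite[Theorem 4.4.5]{Vershynin}. Also apply Hoeffding's inequality to the $r^4$ products of a row of $G$ with an eigenvector of $K$. For some $\gamma=O(j+1)$ with $\gamma\ge1$, we obtain
\begin{equation}
\label{eq:good}
\|G\|^2\le\gamma\epsilon^2r^2,\qquad (G\Pi_iG^*)_{vv}\le\gamma\epsilon^2q_i\quad\forall i,v
\end{equation}
with probability at least $1-r^{-2}$. When (\ref{eq:good}) fails, take $\hat G=G$. This adds at most $s/r$ to the expected rank of a strip.

Now assume (\ref{eq:good}), and set
\[ \nu=\frac{\sigma_j}{6(2j+1)},\qquad \mu=\frac{\gamma Q\epsilon^2r^2}{\nu}=\tilde O(r^{2-\alpha}). \]
If $\mu\ge1$, take $\hat G=G$, whose strips have rank at most $\mu s^2$. Otherwise let $\pi_i=\min\{1,2^i\mu\}$ and $p_i=\mu/\pi_i\in[2^{-i},1]$. Put
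\[ \hat G=\sum_{i=0}^{2j}b_i\,D_i'\,G\,\Pi_i\,D_i, \]
where $b_i$ is a scalar $\pi_i$-sampler, $D_i$ and $D_i'$ are $p_i$-samplers, and all are independent. This matrix is unbiased and has polynomially bounded entries. Each term contributes at most $\pi_ip_is^2=\mu s^2\le\mu rs$ to the expected rank of a strip, as required.

Let $x$ be independent with second moment $K$. The error of term $i$ is the sum of three uncorrelated vectors,
\begin{gather*}
(b_i-1)G\Pi_ix,\qquad b_iG\Pi_i(D_i-I)x,\\
b_i(D_i'-I)G\Pi_iD_ix.
\end{gather*}
The first vanishes if $\pi_i=1$. Otherwise its covariance is at most $(2^iQ/\pi_i)GG^*=(Q/\mu)GG^*\preceq\nu I$. The covariance of the second is at most $Q(\pi_ip_i)^{-1}GG^*\preceq\nu I$.

For the third, $\Pi_iD_ix$ has second moment at most $(2^i+1/p_i)Q\Pi_i\preceq2^{i+1}Q\Pi_i$. The covariance of the third vector is therefore diagonal, with entries at most
\[ \mu^{-1}2^{i+1}Q\,\gamma\epsilon^2q_i\le4\nu. \]
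Errors of different terms are uncorrelated, so the total is at most $6(2j+1)\nu I=\sigma_jI$.
\end{proof}

\subsection{A Bound for Line of Sight}
When the phases come from wave propagation, the strips are already close to matrices of low rank, whatever the attenuation.

\begin{theorem}
\label{theorem:los}
For line of sight with fixed $\kappa>0$ and any $\alpha\ge2$, $\mathcal L(n)=O(\log^c n)$.
\end{theorem}

\begin{proof}
We construct $\tilde O(1)$-sketches. The case $j=0$ is trivial, so let $j\ge1$ and $\eta=r^{-4}\sqrt{\sigma_j/(9Q)}$. We first show that a strip of side $s$ has $\tilde O(s)$ singular values above $\eta$.

The entries of $G$ are $g(z_v-z_u)$, where $g(z)=e^{\ii\kappa|z|}a(|z|)$ and $a(t)=t^{-\alpha/2}\chi_j(t)$. The function $a$ is supported in $[r,3r]$, and $|a^{(l)}|\le c^{l+1}(l!)^2r^{-l}$. The planar Fourier transform of $g$ is
\[ \mathcal Fg(\xi)=2\pi\int e^{\ii\kappa t}a(t)J_0(|\xi|t)\,t\,dt. \]
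If $|\xi|\le\kappa$, write $J_0(x)$ as the average of $e^{\ii x\cos\theta}$ over $\theta$. If $|\xi|>\kappa$, write $J_0(x)=2\,\mathrm{Re}(e^{\ii x}b(x))$, where $b(x)=e^{-\ii x}H_0^{(1)}(x)/2$ and $H_0^{(1)}$ is the Hankel function. The function $b$ is analytic and bounded on $\mathrm{Re}\,x\ge\kappa/2$. By Cauchy's estimate, the $l$-th derivative of $t\mapsto b(|\xi|t)$ is at most $c\,l!\,(2/r)^l$ on $[r,3r]$.

In both cases we obtain integrals with a linear phase of frequency at least $\delta=\big||\xi|-\kappa\big|$. Integrating by parts $l$ times bounds them by $cr^2(cl^2/(r\delta))^l$. Choosing $l$ proportional to $\sqrt{r\delta}$ gives
\[ |\mathcal Fg(\xi)|\le c\,r^2\exp\big(-\sqrt{r\delta}/c\big). \]
We may therefore restrict the inversion integral for $g$ to an annulus $\delta=O((j+1)^2/r)$, changing each entry by at most $\eta/(2r^2)$.

Cover the annulus by $\tilde O(s)$ squares of side $1/s$. Let $\xi_0$ be the center of one of them, and $z_C$ the center of $C$. For $\xi$ in that square and $u\in C$, we have $|(\xi-\xi_0)\cdot(z_u-z_C)|\le1$. Replace $e^{-\ii(\xi-\xi_0)\cdot(z_u-z_C)}$ by its Taylor polynomial of degree $O(j+1)$, changing each entry by at most another $\eta/(2r^2)$.

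Every row of the resulting approximation to $G_{A,C}$ is a combination of the functions $e^{-\ii\xi_0\cdot z_u}$ times monomials in $z_u$ of degree $O(j+1)$. So the approximation has rank $\tilde O(s)$, and its error has norm at most $\eta$. The strips $G_{C,B}$ are treated symmetrically.

Next, visit the strips one at a time, and delete from each its current singular components of size at most $\eta$. A deletion multiplies that strip by a projection, which can be written either on the left or on the right. Consequently every other strip is either unchanged or multiplied by a contraction, and none of its singular values increases. After fewer than $3r^2$ deletions we have a matrix $G'$ with $\|G-G'\|\le3r^2\eta$, whose strips of side $s$ all have rank $\tilde O(s)$.

Finally let $\hat G=G'+b'(G-G')$, where $b'$ is a scalar $r^{-2}$-sampler. This removes the bias and adds at most $1$ to each expected rank. Since $\|K\|\le Qr^2$, the error covariance is at most $9Qr^8\eta^2I=\sigma_jI$.
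\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Tightness for Fixed Gains}
At $\alpha=4$ and below, weak long links can compute many linear functions of the sources while adding little to the rate of the pipes. This defeats every separation scheme, even when the sources are independent.

\begin{theorem}
\label{theorem:tight}
Let $2<\alpha\le4$. Put $g_n=n^{1-\alpha/4}$ if $\alpha<4$, and $g_n=\sqrt{\log n}$ if $\alpha=4$. For large $n$ and every placement, there is a task with independent binary sources for which the following hold.
\begin{enumerate}
\item[(a)] Some fixed gains, with $|h_{vu}|=d_{uv}^{-\alpha/2}$ for all $u\ne v$, give $\RJ=\Omega(1)$, $\RT=O(1/g_n)$ and $\RS=o(1)$.
\item[(b)] If $\alpha\ge3$, some gains in the fixed-gain model give $\RJ=\Omega(1)$ and $\RS=O(1/g_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The network and the task.} If $\alpha<4$, let $s$ be the largest power of two with $s\le g_n$. If $\alpha=4$, let it be the largest with $s^2\le m/2$. Call the dyadic squares of side $s$ \emph{tiles}. View the rows $\varphi_1,\ldots,\varphi_{s^2}$ of a Hadamard matrix as sign patterns on a tile, and repeat them periodically.

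For a dyadic square $B$ made of tiles, let $a_{i,B}$ equal $|B|^{-1/2}\varphi_i$ on $B$ and zero elsewhere. For a dyadic square $A$ of side at least $2$, let $\psi_A$ equal $|A|^{-1/2}$ on its left half, $-|A|^{-1/2}$ on its right half, and zero elsewhere. We pair these vectors as follows.
\begin{itemize}
\item If $\alpha<4$, let $B$ be the whole network. Pair $a_{i,B}$ with $\psi_A$, where $A$ is the $i$-th of the $s^2$ dyadic squares of side $\sqrt n/s$.
\item If $\alpha=4$, pair $a_{i,B}$ with $\psi_B$, for every $i\le s^2$ and every dyadic $B$ of side $2^{m-i+1}$.
\end{itemize}
The chosen vectors $a$ are orthonormal, and so are the vectors $\psi$. For each $i$ the squares $B$ partition the network, and $s^2/|B|\to0$.

Let $W=\frac13\sum\psi a^{\mathsf T}$, summed over the pairs. In the first case $|W_{vu}|=s/(3n)\le d_{uv}^{-\alpha/2}$, because $d_{uv}^2\le2n$. In the second case a square containing $u$ and $v$ has $|B|\ge d_{uv}^2/2$, so
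\[ |W_{vu}|\le\frac13\sum_{B\ni u,v}|B|^{-1}\le\frac89\,d_{uv}^{-2}. \]
For $u\ne v$ set $\mathrm{Re}\,h_{vu}=W_{vu}$. For (a), choose imaginary parts so that every modulus equals $d_{uv}^{-\alpha/2}$. For (b), do so only for neighbors, and leave the other gains real.

The sources $S_u$ are independent uniform signs. For every pair $(\psi_A,a)$, designate a node of $A$ in the column just right of its vertical midline. This node must estimate $a^{\mathsf T}S$ with mean squared error at most $1-\delta:=(1+P/9)^{-1}$.

\emph{Joint coding.} The nodes send $X=\sqrt P S$. Node $v$ forms $y_v=\mathrm{Re}\,Y_v+W_{vv}X_v$, so that
\[ \psi_A^{\mathsf T}y=\tfrac13\sqrt P\,a^{\mathsf T}S+\psi_A^{\mathsf T}\mathrm{Re}\,Z. \]
The normalized sums $|C|^{-1/2}\sum_{v\in C}y_v$ have variance $O(1)$, since $\|W\|=1/3$. Compute them up the quadtree with random representatives, as in Theorem \ref{theorem:rank}, using dithered rounding of step $2^{-l}$ at side $2^l$. The load is $O(\sum_l(l+1)2^{-l})=O(1)$. The representative of $A$ obtains $\psi_A^{\mathsf T}y$ from its four children, with error variance at most $\sum_l4^{-l}/12=1/9$.

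It rounds this value with dither and step $1$, and sends it to the designated node. The horizontal part of the route is in a random row, which costs $O(2^{-l})$ at side $2^l$. The vertical parts are disjoint, because the designated column determines the side of $A$. So this step also has load $O(1)$. The total noise variance is at most $1/2+1/9+1/12<1$, and a linear estimate meets the target. The grid pipes have constant rate, so $\RJ=\Omega(1)$.

\emph{Digital coding.} Consider a protocol with $k$ source symbols and duration $N$, whose errors are at most $1-3\delta/4$. Let $\mathcal T$ consist of the seed and all messages that have a destination outside the sender's tile. Each such message is a function of the earlier part of $\mathcal T$ and of the sources in one tile. Hence the source blocks of different tiles remain independent given $\mathcal T$.

For a tile $C$, let $e_{C,i}\le1$ be the expected conditional variance of $s^{-1}\varphi_i^{\mathsf T}S_C$ given $\mathcal T$, averaged over the $k$ symbols. An estimate depends only on $\mathcal T$ and on the sources in the designated node's tile $C_0$. By conditional independence, its error for $a_{i,B}$ is at least
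\[ \frac{s^2}{|B|}\sum_{C\subseteq B,\ C\ne C_0}e_{C,i}. \]
So for large $n$, the average of $e_{C,i}$ over all tiles and all $i$ is at most $1-\delta/2$.

The patterns form an orthogonal basis on each tile. This average therefore equals the average of $\E\,\mathrm{Var}(S_u\mid\mathcal T)$ over nodes and symbols. Pinsker's inequality gives $I(S_u;\mathcal T)\ge\frac12(1-\E\,\mathrm{Var}(S_u\mid\mathcal T))$. As the source symbols are independent, $\mathcal T$ carries at least $kn\delta/4$ nats about them. Let $\rho$ be the largest total rate of the pipes leaving a tile. Then $kn\delta/4\le N\rho n/s^2$, that is,
\begin{equation}
\label{eq:converse}
k/N\le4\rho/(\delta s^2).
\end{equation}

It remains to bound $\rho$. At most $4s$ nodes lie in the $l$-th layer of cells inside the boundary of a tile, and they are at distance $\Omega(l)$ from all outside nodes. For time-sharing, (\ref{eq:ts}) gives $\rho=O(s\sum_l l^{-\alpha})=O(s)$.

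For an arbitrary channel code, the cut-set bound \cite{EGK} limits the rate leaving $C$ to $\ln\det(I+H_{C^c,C}KH_{C^c,C}^*)$ for some $K\succeq0$ with diagonal at most $P$. By (\ref{eq:nuclear}), this is at most $\sqrt P\sum_{u\in C}\|H_{C^c,u}\|$. In case (a) we get
\[ \rho=O\Big(s\sum_{l\le s}l^{1-\alpha/2}\Big)=o(s^2). \]
In case (b) the imaginary parts contribute $O(s)$. A column of $W$ has norm at most $s/\min_B|B|^{1/2}$. So $W$ contributes $O(s^3n^{-1/2})$ if $3\le\alpha<4$, and $O(s^3n^{-1/4})$ if $\alpha=4$. Both are $O(s)$. Substituting these bounds in (\ref{eq:converse}) proves the theorem.
\end{proof}

Thus for $3\le\alpha\le4$, an optimal cooperative channel code improves the worst-case loss of time-sharing by at most a polylogarithmic factor.

\subsection{Tightness under Fading}
The threshold in Theorem \ref{theorem:fading} is met by a source broadcasting task. The scheme applies the bursty receiver cooperation of \cite{OLT} at all scales.

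\begin{theorem}
\label{theorem:tight_fading}
For phase fading revealed to all nodes after each use, and $2<\alpha\le3$, $\mathcal L(n)=\Omega(\log n)$.
\end{theorem}

\begin{proof}
For each $r=2^j$ with $0\le j\le m-2$, divide the region at distance between $r$ and $2r$ to the right of the vertical midline into dyadic squares $A$ of side $r$. Each node of $A$ must recover its own string of $\sqrt n/r$ fair bits per source symbol, with vanishing Hamming distortion. The strings are independent, and all are observed by every node of the left half. Thus $(m-1)n$ bits per source symbol must cross the midline. By (\ref{eq:ts}), time-sharing carries $O(\sqrt n)$ nats across it per use, so $\RT=O(1/(m\sqrt n))$.

For the joint scheme, give scale $r$ a fraction $1/(4r)$ of the time. In these slots the mirror image $B$ of each square $A$ of that scale sends an independent codeword, with i.i.d.\ Gaussian entries of power $Pr^{\alpha-2}\le Pr$. All other nodes are silent. The slots are divided equally among the $r^2$ nodes of $A$, which take turns as the intended receiver.

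Each node of $A$ receives power $O(1)$. It rounds its output to $\hat Y_v$, with subtractive dither and step $1$, and later forwards the resulting $O(1)$ nats to the intended receiver over the grid. Averaged over that receiver, the load is $O(r)$ per slot, or $O(1)$ per channel use. The squares $A$ of all scales are disjoint, so forwarding lengthens the scheme by a constant factor.

With random codebooks, the intended receiver sees a memoryless channel. For each $u\in B$ it can form
\[ \sum_{v\in A}e^{-\ii\theta_{vu}}\hat Y_v=X_u\sum_{v\in A}d_{uv}^{-\alpha/2}+\text{remainder}. \]
The first term has power $\Omega(r^2)$. By independence of the phases, the remainder is a sum of $r^2$ uncorrelated terms of variance $O(1)$, and is uncorrelated with $X_u$. So the receiver gains $\Omega(1)$ nats about each Gaussian input $X_u$. The inputs are independent, so it gains $\Omega(r^2)$ nats per slot.

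Every node of $A$ therefore receives $\Omega(1/r)$ nats per channel use. Hence $\RJ=\Omega(1/\sqrt n)$, and the ratio is $\Omega(m)$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:future}

For $\alpha>4$ with fixed gains, and for $\alpha>3$ with phase fading revealed after each use, the four rates $\RG,\RT,\RS,\RJ$ agree up to a constant factor that depends on neither the task nor the number of nodes. In this sense an evenly spread wireless network is equivalent to a wired grid. Uncoded transmission, computation over the air, distributed beamforming and interference alignment can together gain only that factor. Neither threshold can be lowered, and under line of sight the gain is at most polylogarithmic down to free space.

The emulation uses long blocks, so these results say nothing about delay. Our constants also depend on the power. We have therefore not addressed the conjecture of \cite{MF} on an additive gap that is uniform in the SNR.

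Three questions remain. Theorem \ref{theorem:tight_fading} concerns time-sharing only, and separation with a cooperative channel code might have a bounded loss under fading for $\alpha\le3$. We do not know for which $\alpha\le4$, and to what power, logarithms are needed in Theorem \ref{theorem:los}. Finally, the proof of Theorem \ref{theorem:emulation} uses no geometry, and may help to identify the wired networks that can emulate a wireless network with irregularly placed nodes.

\begin{thebibliography}{99}

\bibitem{CES} T. M. Cover, A. El Gamal and M. Salehi, ``Multiple access channels with arbitrarily correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 26, 1980.

\bibitem{Gastpar} M. Gastpar, ``Uncoded transmission is exactly optimal for a simple Gaussian `sensor' network,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.

\bibitem{NG} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.

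\bibitem{MF} U. Mendlovic and M. Feder, ``Source broadcasting to the masses: Separation has a bounded loss,'' arXiv:1309.1976, 2013.

\bibitem{KEM} R. Koetter, M. Effros and M. M\'edard, ``A theory of network equivalence,'' Parts I and II, \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011, and vol. 60, 2014.

\bibitem{JE} S. Jalali and M. Effros, ``Separation of source-network coding and channel coding in wireline networks,'' arXiv:1110.3559.

\bibitem{Tian} C. Tian, J. Chen, S. Diggavi and S. Shamai, ``Optimality and approximate optimality of source-channel separation in networks,'' arXiv:1004.2648.

\bibitem{XK04} L.-L. Xie and P. R. Kumar, ``A network information theory for wireless communication: Scaling laws and optimal operation,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.

\bibitem{XK06} L.-L. Xie and P. R. Kumar, ``On the path-loss attenuation regime for positive cost and linear scaling of transport capacity in wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.

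\bibitem{OLT} A. \"Ozg\"ur, O. L\'ev\^eque and D. Tse, ``Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.

\bibitem{NGS} U. Niesen, P. Gupta and D. Shah, ``The balanced unicast and multicast capacity regions of large wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{FMM} M. Franceschetti, M. D. Migliore and P. Minero, ``The capacity of wireless networks: Information-theoretic and physical limits,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{ZF} R. Zamir and M. Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.

\bibitem{KR} A. Kipnis and G. Reeves, ``Gaussian approximation of quantization error for estimation from compressed data,'' arXiv:2001.03243.

\bibitem{Suresh} A. T. Suresh, F. X. Yu, S. Kumar and H. B. McMahan, ``Distributed mean estimation with limited communication,'' in \emph{Proc. ICML}, 2017.

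\bibitem{AM} D. Achlioptas and F. McSherry, ``Fast computation of low-rank matrix approximations,'' \emph{J. ACM}, vol. 54, 2007.

\bibitem{GR} L. Greengard and V. Rokhlin, ``A fast algorithm for particle simulations,'' \emph{J. Comput. Phys.}, vol. 73, 1987.

\bibitem{Rokhlin} V. Rokhlin, ``Rapid solution of integral equations of scattering theory in two dimensions,'' \emph{J. Comput. Phys.}, vol. 86, 1990.

\bibitem{Grasedyck} L. Grasedyck, ``Hierarchical singular value decomposition of tensors,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 31, 2010.

\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 68, 2004.

\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011, Chapters 18--19.

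\end{thebibliography}

\end{document}
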